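# Universal Tensor Product Networks of Bounded Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor product networks, also called Clebsch–Gordan networks, are the standard models for learning with continuous symmetries. They discard all features above a fixed order after every product, while their general universality theorems let this order grow. This paper proves that a small fixed order is enough. For every compact Lie group of dimension $D$, inputs and outputs of band limit $L$ need hidden layers of band limit only $O(DL)$. For the orthogonal group $O(d)$ acting on tensors of order $k$, hidden order $3kd^2$ suffices, where invariant theory gives a bound exponential in $d^2$. In both cases the networks compute every equivariant polynomial exactly, at the smallest possible depth. For every fixed $k\ge3$, we show that order $\Omega(d^2)$ is also necessary to compute all invariant polynomials, or to approximate smooth functions together with their derivatives.

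## 1. Introduction

The designer of an equivariant network has to choose how the group acts on the hidden layers. This choice sets the cost of each channel, and a poor choice cannot be repaired by adding channels or depth. We are interested in how large the hidden representations must be for the network to be *universal*, that is, able to approximate every continuous equivariant map.

For finite groups the question has good answers. Maron et al. (2019) bounded the tensor order needed for a permutation group. Ravanbakhsh (2020) improved this bound in two steps. First, a hidden layer carrying the *regular* action can average an arbitrary network over the group. Second, a product space of small order already contains a regular orbit. One way to see this is through Burnside's marks, which add over unions and multiply over products.

For a Lie group the regular representation is infinite-dimensional and has to be truncated. Practical architectures multiply features by tensor products and then drop every component above a cutoff. This is done for rotations (Kondor et al., 2018; Thomas et al., 2018), for the Lorentz group (Bogatskiy et al., 2020), and for general matrix groups (Finzi et al., 2021). A dropped component could have contributed to a low-order feature in a later layer, so it is not clear that the cutoff is harmless.

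Most universality theorems avoid the issue by choosing the cutoff after the target function and the accuracy (Bogatskiy et al., 2020; Dym & Maron, 2021; Li et al., 2026). Small cutoffs are known to work for special inputs, such as vectors and matrices (Procesi, 1976; Villar et al., 2021). For general inputs, one can compute generators of the invariants and equivariants (Yarotsky, 2022) and apply the degree bounds of Derksen (2001). This gives a band limit of $L^{O(D)}$ and, for $O(d)$, an order exponential in $d^2$. We know of no better general bound. The degrees of generators can really be exponential, as Derksen & Makam (2020) showed for special linear groups.

### 1.1. Summary of Results

We bound the cutoff directly, without bounding any degree.

* For every compact Lie group, hidden band limit $(3D+4)L$ is sufficient, once $L$ is at least the length of the fundamental weights (Theorem 5.1). As a corollary, one fixed grid of $O_G(L^D)$ group elements supports a group convolutional network that is both exactly equivariant and universal.
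* For $O(d)$ and $SO(d)$, hidden order $3kd^2$ is sufficient (Theorem 5.3). This extends to every subgroup of $O(d)$ defined by tensors of order $k$.
* For $O(d)$ and fixed $k\ge 3$, the least hidden order that gives all equivariant polynomials is $\Theta(d^2)$. The same holds for approximation with derivatives (Theorem 6.1).
* For uniform approximation alone, order $\Omega(kd)$ is necessary (Theorem 6.2). We do not close the remaining factor of $d$ for this weaker notion.

The plan resembles that of Ravanbakhsh (2020). Averaging over the group reduces universality to a question about what occurs inside a product. That question is then answered with a quantity that adds over sums and multiplies over products. Here the quantity is a matrix coefficient, and its positivity near the identity forces a *low-frequency* constituent to occur. We have not optimized the constants for any particular group.

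## 2. Preliminaries

Let $G$ be a compact Lie group of dimension $D\ge1$, not necessarily connected. Fix an $\mathrm{Ad}(G)$-invariant inner product on its Lie algebra $\mathfrak g$, with norm $|\cdot|$ and orthonormal basis $X_1,\dots,X_D$. Features belong to finite-dimensional real orthogonal representations, which we complexify when convenient. Standard facts on weights, characters and the orthogonal group can be found in Goodman & Wallach (2009).

### 2.1. Frequency, Band Limit and Order

For a unitary representation $(\pi,V)$, write $\pi(\exp X)=e^{iJ(X)}$, where $J(X)$ is Hermitian and linear in $X$. The *Casimir operator* $C=\sum_aJ(X_a)^2$ commutes with $\pi$. Given an $\mathrm{Ad}(G)$-invariant norm $\|\cdot\|$ on $\mathfrak g$, define the *frequency* of $V$ as
$$\operatorname{fr}(V)=\max_{\|X\|\le1}\|J(X)\|_{\rm op}.$$
The frequency of a direct sum is the largest frequency of a summand, and
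$$\operatorname{fr}(V^*)=\operatorname{fr}(V),\qquad \operatorname{fr}(V\otimes V')\le\operatorname{fr}(V)+\operatorname{fr}(V').\tag{1}$$

Let $V^{\le B}$ be the sum of the irreducible $\mathfrak g$-subrepresentations of frequency at most $B$. It is preserved by $G$, and by complex conjugation when $V$ is a complexification. The orthogonal projection onto $V^{\le B}$ is therefore a real equivariant low-pass filter.

We use two norms.

**Band limit.** For $\|\cdot\|=|\cdot|$, the frequency is the largest length of a weight, and we call it the *band limit*. For $SO(3)$ with the usual normalization, it is the largest degree $\ell$ that occurs. Since $J(X)^2\preceq C$ for $|X|=1$, an irreducible representation with Casimir eigenvalue $\Lambda$ has band limit at most $\sqrt\Lambda$.

**Order.** For $G\le O(d)$, a representation has *order* at most $t$ if each irreducible constituent embeds in $(\mathbb R^d)^{\otimes j}$ for some $j\le t$. For $O(d)$ and $SO(d)$ we measure frequency with the operator norm on $\mathfrak{so}(d)$. The frequency is then the largest $\ell^1$ norm of a weight, so order $t$ implies frequency at most $t$.

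Conversely, the irreducible representation of $SO(d)$ with highest weight $\mu$ has frequency $|\mu|_1$ and embeds in $(\mathbb C^d)^{\otimes|\mu|_1}$. Irreducible representations of $O(d)$ embed in the same way, up to a twist by the determinant, which has order $d$. For both groups,
$$\text{frequency at most }B\quad\Longrightarrow\quad\text{order at most }B+d.\tag{2}$$

### 2.2. Tensor Product Networks

A *layer* is an equivariant polynomial map of degree at most two,
$$h\mapsto b+Ah+\beta(h,h).$$
Here $b$ is invariant, $A$ is an equivariant linear map, and $\beta$ is an equivariant bilinear map, that is, a combination of Clebsch–Gordan products. A *tensor product network* is a composition of layers, with any number of channels.

A *gated* network may also apply functions to invariant scalar channels between layers. This covers gate and norm nonlinearities. Our upper bounds use no gates, and our lower bounds allow them.

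A class of networks from $V$ to $W$ is

* *complete* if it contains every equivariant polynomial;
* *universal* if it approximates every continuous equivariant map uniformly on compact sets;
* *smoothly universal* if it approximates every smooth equivariant map, together with any finite number of its derivatives, uniformly on compact sets.

### 2.3. Regular Layers and the Group Convolution View

The symmetrization argument of Ravanbakhsh (2020) turns such layers into group convolutions with a pointwise activation. For polynomial activations the integral over the group can be sampled exactly, as Franzen & Wand (2021) do for $SO(2)$.

**Proposition 2.1.** *For $B\ge1$ there are $M=O_G(B^D)$ elements $g_i\in G$ and weights $p_i\ge0$ with the following property. Let $H,H'$ have band limit at most $B$, and let $\sigma(s)=s^2$. Then the layers from $H$ to $H'$ are exactly the maps*
$$h\mapsto\sum_c\sum_{i=1}^Mp_i\,(g_iw'_c)\,\sigma\big(\langle g_iw_c,h\rangle+b_c\big),\qquad w_c\in H,\ w_c'\in H',\ b_c\in\mathbb R.\tag{3}$$

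*Proof.* Matrix coefficients of band limit $3B$ are combinations of Laplace eigenfunctions with eigenvalue at most $9DB^2$. By Weyl's law they span a space of dimension $M=O_G(B^D)$. By Carathéodory's theorem, the Haar integral agrees on this space with a convex combination of $M$ point evaluations.

With these points and weights, (3) equals $\int_G gF(g^{-1}h)\,dg$, where $F(h)=\sum_cw_c'\sigma(\langle w_c,h\rangle+b_c)$. This average is always a layer. Conversely, every layer can be written as such an $F$, because squares of affine functions span the polynomials of degree at most two. Averaging leaves an equivariant $F$ unchanged. ∎

## 3. Universality Results

Without truncation, repeated squaring produces the tensor powers $x^{\otimes 2^j}$, from which any polynomial can be read. We now give a condition under which filtering after each squaring loses nothing. For $S\subseteq\{1,\dots,2n\}$, let $V_S$ be the tensor product of the factors of $V^{\otimes2n}$ indexed by $S$. We say that $V$ *halves at $B$* if, for every $n\ge1$,
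$$(V^{\otimes2n})^{\le B}\ \subseteq\ \sum_{|S|=n}V_S^{\le B}\otimes V_{S^c}^{\le B}.\tag{4}$$
This condition is unchanged by complexification.

**Theorem 3.1.** *Let $V,W$ have frequency at most $B$, and suppose that $V\oplus\mathbb R$ halves at $B$. For $s\ge1$, every equivariant polynomial from $V$ to $W$ of degree at most $2^s$ is computed by $s$ layers of frequency at most $B$. In particular, networks of frequency $B$ are complete, universal and smoothly universal.*

*Proof.* Put $\tilde V=V\oplus\mathbb R$, and let $P_n$ be the projection onto $(\tilde V^{\otimes n})^{\le B}$.

Suppose that a symmetric tensor $y\in\operatorname{Sym}^{2n}\tilde V$ satisfies $(P_n\otimes P_n)y=0$. Then $y$ is orthogonal to the summand of (4) with $S=\{1,\dots,n\}$. By symmetry it is orthogonal to all the summands, so $P_{2n}y=0$. Hence there is a linear map $T_n$ with
$$P_{2n}=T_n\circ(P_n\otimes P_n)\quad\text{on }\operatorname{Sym}^{2n}\tilde V.$$
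This identity determines $T_n$ on the image of $\operatorname{Sym}^{2n}\tilde V$, and we set $T_n=0$ on the orthogonal complement. So defined, $T_n$ is equivariant.

The features $h_j(x)=P_{2^j}(x,1)^{\otimes2^j}$ have frequency at most $B$ and satisfy
$$h_0=(x,1),\qquad h_{j+1}=T_{2^j}(h_j\otimes h_j).$$
Each step of this recursion is a layer.

Let $f$ be an equivariant polynomial of degree at most $N=2^s$. Then $f(x)=A\,(x,1)^{\otimes N}$ for a unique linear map $A:\operatorname{Sym}^N\tilde V\to W$, which is equivariant by uniqueness. By Schur's lemma, $A$ annihilates every constituent of frequency above $B$. Thus $f=Ah_s$, and $A$ can be absorbed in the last layer.

Finally, approximate a continuous equivariant map by a polynomial $p$ on a ball centered at the origin. Replace $p$ by its Reynolds average $\int_Ggp(g^{-1}x)\,dg$. This is an equivariant polynomial, and the error does not increase. For smooth maps the same argument applies to derivatives. ∎

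The depth is optimal, since $s$ layers have degree at most $2^s$. Only the final linear map depends on the target.

## 4. Decomposition of Product Representations

It remains to prove (4) with $B$ independent of $n$. For a torus, (4) asks us to divide $2n$ short weight vectors with a small sum into two halves with small sums. This is the classical vector balancing problem related to the Steinitz lemma (Grinberg & Sevastyanov, 1980; Bárány & Grinberg, 1981).

For a non-Abelian group the filters belonging to different sets $S$ do not commute, so there is no list of vectors to balance. We instead consider many divisions at once.

Throughout this section, $K$ is a connected Lie group covering the identity component of $G$. It carries the bi-invariant metric given by $|\cdot|$, with Laplacian $\Delta=\sum_aX_a^2$. Representations are finite-dimensional unitary representations of $K$.

### 4.1. Detecting a Low Frequency

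For a nonempty, relatively compact open set $\Omega\subseteq K$, the first Dirichlet eigenvalue is
$$\Lambda(\Omega)=\min_{0\ne u\in H_0^1(\Omega)}\frac{\int|\nabla u|^2}{\int u^2}.$$
The minimum is attained by some $u\ge0$. The next lemma adapts an argument used to bound codes and covering radii (Yudin, 1995; Friedman & Tillich, 2005; Navon & Samorodnitsky, 2009).

**Lemma 4.1.** *Let $\Psi\ne0$ be a vector in a representation $\pi$. Suppose that $\gamma(g)=\langle\Psi,\pi(g)\Psi\rangle$ is real and nonnegative on $\Omega^{-1}\Omega$. Then $\Psi$ has a nonzero component in a Casimir eigenspace of eigenvalue at most $\Lambda(\Omega)$.*

*Proof.* Write $\Lambda=\Lambda(\Omega)$, and extend a minimizer $u\ge0$ by zero. We first show that $\Delta u+\Lambda u$ is a nonnegative distribution on $K$.

Let $Q(w)=\int(|\nabla w|^2-\Lambda w^2)$, so that $Q\ge0$ on $H_0^1(\Omega)$ and $Q(u)=0$. Take a smooth compactly supported $\xi\ge0$, and put $w=u-\delta\xi$ for $\delta>0$. Its positive part lies in $H_0^1(\Omega)$, and its negative part is at most $\delta\xi$. Therefore
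$$-2\delta Q(u,\xi)+\delta^2Q(\xi)=Q(w_+)+Q(w_-)\ge-\Lambda\delta^2\int\xi^2 .$$
Dividing by $\delta$ and letting $\delta\to0$ gives $Q(u,\xi)\le0$. Thus $\nu=\Delta u+\Lambda u$ is a nonnegative measure, supported on $\overline\Omega$.

Now put $v=\int u(a)\pi(a)\Psi\,da$. Then
$$\|v\|^2=\iint u(a)u(a')\,\gamma(a^{-1}a')\,da\,da'>0,$$
because the integrand is nonnegative and $\gamma$ is continuous with $\gamma(e)>0$. The smooth function
$$F(g)=\langle v,\pi(g)\Psi\rangle=\int u(a)\gamma(a^{-1}g)\,da$$
is nonnegative on $\overline\Omega$ and satisfies $\Delta F(g)=-\langle v,C\pi(g)\Psi\rangle$. Hence
$$\langle v,(\Lambda-C)v\rangle=\int u\,(\Lambda F+\Delta F)=\int F\,d\nu\ge0 .$$
So $v$ has a nonzero component of eigenvalue at most $\Lambda$. Since $C$ commutes with $\pi$, so does $\Psi$. ∎

### 4.2. Balanced Cuts of an Invariant Tensor

Call $\Omega$ *$L$-small* if every element of $\Omega^{-1}\Omega$ equals $\exp(2Z)$ for some $Z$ with $\|Z\|\le\pi/(4L)$.

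**Lemma 4.2.** *Let $\Omega$ be $L$-small, and let $U_1^\pm,\dots,U_p^\pm$ have frequency at most $L$. Let $\psi\neq0$ be an invariant vector in $\bigotimes_j(U_j^+\otimes U_j^-)$. For $\epsilon\in\{+,-\}^p$, let $\pi_\epsilon$ act on the factors $U_j^{\epsilon_j}$ and leave the other factors fixed. Then, for some $\epsilon$, the vector $\psi$ has a nonzero component on which the Casimir operator of $\pi_\epsilon$ is at most $\Lambda(\Omega)$.*

*Proof.* Take $\pi=\bigoplus_\epsilon\pi_\epsilon$ and $\Psi=(\psi,\dots,\psi)$. The sum over $\epsilon$ factors as
$$\gamma(g)=\sum_\epsilon\langle\psi,\pi_\epsilon(g)\psi\rangle=\Big\langle\psi,\ \bigotimes_j\big(\pi_j^+(g)\otimes I+I\otimes\pi_j^-(g)\big)\,\psi\Big\rangle .$$
Let $g=\exp(2Z)$ with $\|Z\|\le\pi/(4L)$. Since $\psi$ is invariant, we may apply $\exp(-Z)$ to all factors of the right-hand copy of $\psi$. The $j$-th operator then becomes
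$$e^{iJ_j^+(Z)}\otimes e^{-iJ_j^-(Z)}+e^{-iJ_j^+(Z)}\otimes e^{iJ_j^-(Z)}=2\cos\big(J_j^+(Z)\otimes I-I\otimes J_j^-(Z)\big).$$
The argument of the cosine is Hermitian with norm at most $\pi/2$. So each of these operators is positive semidefinite, and so is their tensor product. Thus $\gamma\ge0$ on $\Omega^{-1}\Omega$, and Lemma 4.1 applies. ∎

Positivity survives any number of tensor factors. This is why our bounds do not depend on the degree.

### 4.3. From Invariant Tensors to Halving

A low-frequency constituent $E$ of a product gives an invariant tensor with one extra factor $E^*$. This factor may be too large for Lemma 4.2, so we break it into small pieces and send half of them to each side.

**Theorem 4.3.** *Suppose that $\Omega$ is $L$-small, and that $R,b\ge0$ satisfy the following conditions.*

**(i)** *Every irreducible representation with Casimir eigenvalue at most $\Lambda(\Omega)$ has frequency at most $R$.*

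**(ii)** *Every irreducible representation $E$ embeds in a product $\bigotimes_j(Y_j^+\otimes Y_j^-)$ with $\operatorname{fr}(Y_j^\pm)\le L$, in such a way that for every choice of signs,*
$$\operatorname{fr}\Big(\bigotimes_jY_j^{\epsilon_j}\Big)\le\frac{\operatorname{fr}(E)+b}{2}.$$

*Then every representation $V$ of frequency at most $L$ halves at $B=2R+b$.*

*Proof.* Let $\mathcal M$ be the right-hand side of (4), which is a subrepresentation. It suffices to show that $\mathcal M^\perp$ has no irreducible subrepresentation of frequency at most $B$.

Suppose that $E$ is one. The inclusion of $E$ defines a nonzero invariant vector $\psi\in\mathcal M^\perp\otimes E^*$. Embed $E^*$ in a product $Y$ as in (ii), so that $\psi\in\mathcal M^\perp\otimes Y$.

Arrange the $2n$ copies of $V$ in $n$ pairs. Apply Lemma 4.2 to these pairs together with the pairs in $Y$. The resulting signs select a set $S$ of size $n$ and a factorization $Y=Y'\otimes Y''$ with
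$$\operatorname{fr}(Y'),\ \operatorname{fr}(Y'')\le(B+b)/2=B-R .$$
By (i), the orthogonal projection $\psi'$ of $\psi$ onto $(V_S\otimes Y')^{\le R}\otimes(V_{S^c}\otimes Y'')$ is nonzero. It is also invariant, so Schur's lemma gives
$$\psi'\in(V_S\otimes Y')^{\le R}\otimes(V_{S^c}\otimes Y'')^{\le R}.$$

Let $E_1\subseteq V_S$ be irreducible, and suppose that $E_1\otimes Y'$ contains an irreducible $E_2$ of frequency at most $R$. Then $E_1$ embeds in $E_2\otimes Y'^*$, and (1) gives $\operatorname{fr}(E_1)\le B$. Consequently,
$$(V_S\otimes Y')^{\le R}\subseteq V_S^{\le B}\otimes Y',$$
and likewise for $S^c$. Thus $\psi'\in\mathcal M\otimes Y$. It follows that $\|\psi'\|^2=\langle\psi',\psi\rangle=0$, a contradiction. ∎

## 5. Universality at Bounded Order

We now verify the hypotheses of Theorem 4.3, first for an arbitrary group and then with estimates specific to the orthogonal group.

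### 5.1. Universality for Compact Lie Groups

Let $\omega_1,\dots,\omega_r$ be the fundamental weights of the semisimple part of $\mathfrak g$, and put $L_0=\max_j|\omega_j|$. For example, $L_0=1/2$ for $SO(3)$, and we set $L_0=0$ when $\mathfrak g$ is Abelian.

**Theorem 5.1.** *Let $V,W$ have band limit at most $L$, where $L\ge L_0$ and $L>0$. Every equivariant polynomial from $V$ to $W$ of degree $N\ge2$ is computed by $\lceil\log_2N\rceil$ layers of band limit at most*
$$B=(3D+4)L.$$
*Networks of this band limit are complete, universal and smoothly universal.*

*Proof.* Let $K$ be simply connected, and let $\Omega$ be the open ball of radius $a=\pi/(4L)$ about the identity. Geodesics through the identity are one-parameter subgroups, so the triangle inequality shows that $\Omega$ is $L$-small.

A bi-invariant metric is complete and has nonnegative Ricci curvature. On such a manifold, the first Dirichlet eigenvalue of a ball is at most that of the Euclidean ball of the same radius and dimension (Cheng, 1975). The Euclidean test function $a^2-|x|^2$ gives
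$$\Lambda(\Omega)\le\frac{D(D+4)}{2a^2}\le(D+2)^2L^2 .$$
So (i) holds with $R=(D+2)L$.

For (ii), let $E$ have highest weight $\lambda=\zeta+\sum_jn_j\omega_j$, where $\zeta$ is a weight of the center. Then $E$ embeds in the product of the character $\zeta$ with $n_j$ copies of the $j$-th fundamental representation for each $j$. As $K$ is simply connected, we can write $\zeta$ as a product of an even number of equal characters of band limit at most $L$. Pair equal factors, and pair each leftover factor with a trivial representation.

Choose one factor from each pair. The chosen highest weights sum to
$$\lambda'=\zeta/2+\sum_jn_j'\omega_j,\qquad |n_j'-n_j/2|\le1/2 .$$
All weights of the chosen product lie in the convex hull of the Weyl orbit of $\lambda'$. Its band limit is therefore at most $|\lambda'|\le(|\lambda|+rL)/2$, so (ii) holds with $b=DL$.

Now apply Theorem 4.3 to $V\oplus\mathbb R$, followed by Theorem 3.1. ∎

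Proposition 2.1 turns this into a statement about group convolutions.

**Corollary 5.2.** *For $L\ge\max(1,L_0)$, there is a weighted set of $O_G(L^D)$ elements of $G$ with the following property. The networks of band limit $(3D+4)L$ built from the layers (3) on this set are exactly $G$-equivariant for all values of their parameters. They are universal for inputs and outputs of band limit $L$.*

The functions of band limit $L$ on $G$ already form a space of dimension $\Theta_G(L^D)$. So a constant oversampling factor suffices, whatever the target and the accuracy.

### 5.2. Universality for Tensor Layers

**Theorem 5.3.** *Let $G$ be $O(d)$ or $SO(d)$ with $d\ge3$, and let $V,W$ have order at most $k$, where $k\ge1$. Every equivariant polynomial from $V$ to $W$ of degree $N\ge2$ is computed by $\lceil\log_2N\rceil$ layers of order at most*
$$3kd^2.$$
*Networks of this order are complete, universal and smoothly universal.*

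*Proof.* Take $K=SO(d)$ and $|X|^2=\frac12\operatorname{tr}X^\top X$, and measure frequency with the operator norm. The half-sum $\rho$ of the positive roots has coordinates $d/2-i$ for $1\le i\le\lfloor d/2\rfloor$, so
$$|\rho|^2=d(d-1)(d-2)/24.$$
The Casimir eigenvalue at highest weight $\mu$ is $|\mu+\rho|^2-|\rho|^2$, which is at least $|\mu|^2$.

Put $m=8k+1$. By Weyl's character formula, the irreducible character of highest weight $(m-1)\rho$ is given on the maximal torus by
$$\chi(\exp X)=\prod_{\alpha>0}\frac{\sin(m\alpha(X)/2)}{\sin(\alpha(X)/2)} .$$
Let $\Omega$ be the connected component of $\{\chi>0\}$ that contains the identity. The function $\chi$ is a Laplace eigenfunction vanishing on the boundary of $\Omega$. Using it as a test function gives
$$\Lambda(\Omega)\le(m^2-1)|\rho|^2 .$$

We check that $\Omega$ is $k$-small. Let $\theta_1\ge\theta_2\ge\cdots$ be the rotation angles of $g$, taken in $[0,\pi]$, with $\theta_2=0$ if $d=3$. If $\theta_1+\theta_2=2\pi/m$, then some root takes the value $\pm2\pi/m$, and $\chi(g)=0$. By connectedness,
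$$\theta_1\le\theta_1+\theta_2<2\pi/m<\pi/(4k)\quad\text{on }\Omega.$$
The angle $\theta_1(g)$ is the largest angle between a vector and its image under $g$, so it is subadditive in $g$. Every element of $\Omega^{-1}\Omega$ thus has $\theta_1<\pi/(2k)$, and equals $\exp(2Z)$ with $\|Z\|_{\rm op}<\pi/(4k)$.

If the Casimir eigenvalue at $\mu$ is at most $\Lambda(\Omega)$, then
$$|\mu|_1\le\sqrt{d/2}\;m|\rho|\le\frac{9k\,d(d-1)}{\sqrt{48}}\le\tfrac32kd(d-1).$$
So (i) holds with $R=\frac32kd(d-1)$.

An irreducible representation of frequency $t$ embeds in $(\mathbb C^d)^{\otimes t}$. Pairing these factors, with one trivial factor added when $t$ is odd, gives (ii) with $b=1$.

Theorems 4.3 and 3.1 now apply with $B=3kd(d-1)+1$. By (2), the hidden order is at most $B+d\le3kd^2$. ∎

Many other matrix groups are stabilizers of tensors. Examples are the unitary and compact symplectic groups, with $k=2$, and $G_2$, with $k=3$.

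**Corollary 5.4.** *Let $d\ge3$, and let $V,W$ be sums of tensor powers of $\mathbb R^d$ of order at most $k$.*

**(a)** *If $G\le O(d)$ is the stabilizer of a tuple $\tau$ of tensors of order at most $k$, then $G$-equivariant networks of order $3kd^2$ are complete and universal.*

**(b)** *If $p+q=d$, then $O(p,q)$-equivariant networks of order $3kd^2$ are complete.*

*Proof.* (a) For a $G$-equivariant polynomial $f$, the formula $F(x,g\tau)=gf(g^{-1}x)$ defines an $O(d)$-equivariant map on $V\times O(d)\tau$. It is a polynomial in $x$. Each of its coefficients is a function on the orbit lying in finitely many isotypic components.

Restrictions of polynomials are dense among the continuous functions on the orbit, and they are preserved by the isotypic projections. Each isotypic component is finite-dimensional, so it consists of such restrictions. Hence $F$ extends to a polynomial, which we make equivariant by averaging. Apply Theorem 5.3 to this polynomial, and supply $\tau$ as a $G$-invariant constant. Universality follows by the Reynolds argument in Theorem 3.1.

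(b) By the first fundamental theorem of invariant theory, equivariant multilinear maps between tensor powers are real combinations of diagrams built from the bilinear form and its inverse. This holds in every signature. Given an $O(p,q)$-equivariant polynomial, read its diagrams in Euclidean signature and apply Theorem 5.3, embedding the hidden layers in sums of tensor powers.

The layers are again combinations of diagrams, and the identity between the network and the polynomial remains valid over $\mathbb C^d$. Restricting it to $\mathbb R^p\oplus i\mathbb R^q$ gives the required network. ∎

## 6. Lower Bounds on the Order of Hidden Layers

For $O(d)$ with inputs and outputs of order at most two, every contraction is a union of paths and cycles, and hidden order two suffices. The situation changes at order three.

### 6.1. Completeness Requires Quadratic Order

**Theorem 6.1.** *Let $d$ be sufficiently large, and let the input consist of $N=6\lfloor d^2/120\rfloor$ tensors of order three. There is an $O(d)$-invariant multilinear polynomial that no network of hidden order $t\le d^2/1400$ computes. Such networks also cannot approximate its derivatives of order $N$ at the origin. Both statements hold for any depth and width, and with smooth gates.*

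*Proof.* Put $n=3N/2$. Each perfect matching of the $2n$ input indices defines an invariant multilinear polynomial, obtained by contracting the matched indices. There are $M=(2n-1)!!$ matchings. Call a matching *narrow* if, for some set $S$ of inputs with $N/3\le|S|\le2N/3$, at most $t$ matched pairs join $S$ to its complement.

*The multilinear part of a network is a combination of narrow matchings.* Replace each gate by its Taylor polynomial of degree $N$, taken at the value it receives on the zero input. This preserves all derivatives of order at most $N$ at the origin. The new gates can be computed by layers acting on scalars, so we may assume there are no gates.

Let $h^\ell_S$ be the part of layer $\ell$ that has degree one in each input in $S$ and degree zero in the other inputs. For $S\ne\emptyset$, the part $h_S^{\ell+1}$ is an equivariant linear function of $h_S^\ell$, plus terms $\beta(h_{S_1}^\ell,h_{S_2}^\ell)$ over partitions of $S$ into two nonempty sets.

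Expand the multilinear part of the output in this way. In each product, keep expanding the larger factor until it involves at most $2N/3$ inputs. This must happen, since $h_S^0=0$ for $|S|\ge2$. The result is a sum of terms $\langle h_S^\ell,F\rangle$, where $N/3\le|S|\le2N/3$ and $F$ is equivariant and multilinear in the remaining inputs.

Embed layer $\ell$ in a sum of tensor powers of order at most $t$. By the first fundamental theorem, both $h_S^\ell$ and $F$ are combinations of matchings with at most $t$ free indices. Joining the free indices produces multiples of narrow matchings.

*Narrow matchings are rare.* Fix $S$ with $|S|=a$. The fraction of matchings with exactly $j$ crossing pairs equals the fraction of $3a$-element index sets that split exactly $j$ pairs of one fixed matching. It is therefore at most $\binom nj2^n/\binom{3N}{3a}$.

Let $\mathsf H$ be the binary entropy function. For $N/3\le a\le2N/3$ we have
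$$\binom{3N}{3a}\ge\binom Na^3,\qquad\binom Na\ge\frac{2^{N\mathsf H(1/3)}}{N+1}.$$
Also $t\le n/100$ for large $d$. Summing over $S$ and over $j\le t$, the number of narrow matchings is at most
$$M(N+1)^3\,2^{\,n+n\mathsf H(1/100)-2N\mathsf H(1/3)}\le M(N+1)^3\,2^{-0.21N}.\tag{5}$$

*All matchings together span a larger space.* Their Gram matrix $\Gamma$ has entries $d^{\,c}$, where $c$ is the number of cycles in the union of the two matchings. With one matching fixed, the sum of $y^c$ over the other equals $y(y+2)\cdots(y+2n-2)$. This follows by induction: among the $2n-1$ possible partners of a given index, one closes a cycle and the others do not. Hence
$$\operatorname{rank}\Gamma\ge\frac{(\operatorname{tr}\Gamma)^2}{\operatorname{tr}\Gamma^2}=\frac{M}{\prod_{j=0}^{n-1}(1+2j/d^2)}\ge Me^{-n^2/d^2}\ge M\,2^{-0.17N},$$
where the last step uses $N\le d^2/20$.

For large $d$ this exceeds (5), so some matching lies outside the span of the narrow ones. That span is closed, and the multilinear part of a function depends continuously on its derivatives of order $N$ at the origin. Both statements follow. ∎

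Together with Theorem 5.3, this shows that for every fixed $k\ge3$, the least hidden order for completeness, and for smooth universality, is $\Theta(d^2)$.

### 6.2. Uniform Approximation Requires Growing Order

The next construction is a version, with continuous phases, of the parity construction of Cai et al. (1992).

**Theorem 6.2.** *There is an absolute constant $c>0$ with the following property. For $k\ge3$ and sufficiently large $d$, there is an input representation of order at most $k$ on which $O(d)$-invariant networks of hidden order below $ckd$ are not universal, even with arbitrary gates.*

*Proof.* Let $n$ be the largest even number with $3n\le d$. Take a connected cubic expander on $n$ vertices (Bollobás, 1988). Every vertex set of size between $n/4$ and $3n/4$ then has at least $\eta n$ boundary edges, for an absolute constant $\eta>0$.

Orient the $r=3n/2$ edges. For $a\in\mathbb Z^n$, let $\partial a\in\mathbb Z^r$ list the differences of $a$ along the edges. If no value of $a$ occurs more than $3n/4$ times, then some union of level sets has size between $n/4$ and $3n/4$. Therefore
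$$|\partial a|_1<\eta n\quad\Longrightarrow\quad\text{some value of $a$ occurs more than $3n/4$ times.}\tag{6}$$

Let $T=SO(2)^r\le O(d)$, and put $q=\lfloor k/3\rfloor$. For each vertex $v$, choose a nonzero complex tensor $\tau_v$ of order $3q$ and $T$-weight $q\,\partial\mathbf 1_v$. For phases $z\in U(1)^n$, let the input $x(z)$ consist of

* the real and imaginary parts of the tensors $z_v\tau_v$;
* the $r$ infinitesimal generators of $T$, and the $d-2r$ basis vectors fixed by $T$.

The tensors of the second kind have joint stabilizer $T$. The action of $T$ preserves $\prod_vz_v$, because $\sum_v\partial\mathbf 1_v=0$. Inputs with different products therefore lie in different $O(d)$-orbits, and a continuous invariant separates them.

Suppose that the hidden order is less than $q\eta n$. We claim that, on these inputs, each feature coordinate of weight $w$ is a combination of monomials $z^a$ such that $q\,\partial a=w$ and $a$ vanishes at more than $3n/4$ vertices.

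This holds for the input. A layer produces monomials $z^{a+a'}$, where $a,a'$ are such exponents or zero. So $a+a'$ vanishes at more than $n/2$ vertices. The weight $q\,\partial(a+a')$ of a retained coordinate has $\ell^1$ norm below $q\eta n$. By (6), one value of $a+a'$ occurs more than $3n/4$ times, and this value must be zero.

For a scalar channel, $\partial a=0$ then forces $a=0$. Scalar channels are thus constant in $z$, and gates preserve the claim. In particular the output is constant in $z$, so the networks are not universal. Finally, $q\eta n\ge ckd$ for an absolute constant $c>0$. ∎

**Example (Periodic signals in three dimensions).** Truncating at the band limit of the input can fail in very small cases. Let the translation group of the three-dimensional torus act on real signals with Fourier coefficients $z_1,\dots,z_4$ at the frequencies
$$(1,1,1),\quad(1,-1,-1),\quad(-1,1,-1),\quad(-1,-1,1),$$
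and conjugate coefficients at the opposite frequencies. Here $L=\sqrt3$, and $\operatorname{Re}(z_1z_2z_3z_4)$ is invariant.

Restrict to $|z_j|=1$. Every nonconstant product of two of the $z_j^{\pm1}$ has a frequency of length at least $2$. With a band limit below $2$, all hidden features remain affine in the $z_j^{\pm1}$, and every invariant output is constant. Some oversampling is therefore needed. By Theorem 5.1, a factor of $13$ is enough for this group at every band limit.
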